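# Towers of exponentials in the construction of inputs for triangular linear ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A triangular parameter-dependent linear system with $m$ inputs is uniformly ensemble reachable if its single-input diagonal blocks are, and Schönlein proposed to construct its inputs block by block. We determine the worst-case price of this procedure. Suppose that the system and the target are Lipschitz, and that each block reaches Lipschitz targets with accuracy $\varepsilon$ in $O(1/\varepsilon)$ steps. Then $\exp_{m-1}(C/\varepsilon)$ steps suffice, where $\exp_k$ is the $k$-fold iterated exponential. No method can lower this tower: for every $m\ge2$ we construct a $C^\infty$ system of this kind and a $C^1$ target for which the least number of steps is $\exp_{m-1}(\varepsilon^{-1+o(1)})$. For a stable continuous-time version, the least $L^1$-norm of the input is $\exp_m(\varepsilon^{-1+o(1)})$, whatever the final time. For a family of rotations with $C^r$ input matrices we find the threshold at which the tower appears and the exact worst-case constant at its top.

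## 1 Introduction

Ensemble control deals with families of systems that have to be steered by one common input. In the linear case the family is

$$
x_{t+1}(\theta)=A(\theta)x_t(\theta)+B(\theta)u_t
\qquad\text{or}\qquad
\tfrac{\partial}{\partial t}x(t,\theta)=A(\theta)x(t,\theta)+B(\theta)u(t).
$$

Here $\theta$ ranges over a compact interval $\mathbf P$, the maps $A\colon\mathbf P\to\mathbb C^{n\times n}$ and $B\colon\mathbf P\to\mathbb C^{n\times m}$ are continuous, and the initial state is zero. We write $\varphi(T,u)$ for the state at time $T$, as a function of $\theta$. The pair $(A,B)$ is *uniformly ensemble reachable* if these states are uniformly dense in the continuous functions $\mathbf P\to\mathbb C^n$.

For single-input pairs, sufficient conditions were given in [5], [6]. Schönlein [13] turned them into constructions, using the theorems of Weierstrass, Runge and Walsh. For instance, his Bernstein polynomials give accuracy $\varepsilon$ for Lipschitz data with a degree of order $\varepsilon^{-2}\log(1/\varepsilon)$.

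For several inputs, a block triangular pair is uniformly ensemble reachable whenever its diagonal pairs are, cf. [5], [14]. This applies in particular to the Hermite canonical form. Further criteria are given in [8], [9], and feedback for pairs with constant Hermite indices is studied in [15]. These multi-input results are qualitative. In the last section of [13] it is proposed to obtain inputs for triangular pairs by applying the single-input methods to each diagonal pair.

*Problem statement.* Let $b_1,\dots,b_m$ be the columns of $B$. In discrete time, the states reachable in $T$ steps are

$$
\varphi(T,u)=p_1(A)b_1+\dots+p_m(A)b_m,\qquad \deg p_j<T, \tag{1}
$$

where the coefficients of $p_j$ are the values of the $j$th input. We study the *horizon*

$$
\mathcal T(f,\varepsilon):=\min\{T\ge1:\ \|\varphi(T,u)-f\|_\infty<\varepsilon\text{ for some }u\}.
$$

How many steps does the block-by-block construction take, and how many could a better construction save?

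*Novelty and main contribution.* Let $m\ge2$. We prove the following.

1. If the data are Lipschitz and each of the $m$ diagonal pairs satisfies a Jackson inequality, the block-by-block construction takes at most $\exp_{m-1}(C/\varepsilon)$ steps (Theorem 3).

2. There are a $C^\infty$ pair of this kind, with $n=m$, and a $C^1$ target such that
$$\mathcal T(f,\varepsilon)=\exp_{m-1}\big(\varepsilon^{-1+o(1)}\big)\qquad(\varepsilon\to0).$$
The pair can be taken arbitrarily close to $(\theta I,I)$, for which $O(1/\varepsilon)$ steps suffice (Theorem 4).

3. Let $A(\theta)=e^{i\theta}\operatorname{diag}(1,-1,1,\dots)$ for $|\theta|\le\alpha<\pi$. Let $B$ range over the lower triangular matrices with unit diagonal in a $C^r$ ball about $I$. For an explicit target with Lipschitz constant one, the worst-case horizon has order $1/\varepsilon$ if $\alpha<\pi/2$. If $\alpha\ge\pi/2$, it equals
$$\exp_{m-1}\Big(\frac{\pi\tan(\alpha/2)+o(1)}{r\,\varepsilon}\Big),$$
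and a Baire-generic $B$ attains this rate along a sequence $\varepsilon\to0$ (Theorem 5).

4. In continuous time, after a stabilizing shift of $A$, the example in 2. has minimal $L^1$ cost $\exp_m(\varepsilon^{-1+o(1)})$ (Theorem 6).

Thus better single-input methods cannot reduce the height of the tower, and neither can methods that treat all inputs jointly.

The mechanism is as follows. If two eigenvalue arcs enclose a region, a polynomial that follows a fast oscillation on one arc can be forced to be exponentially large on the other. This single exponential is well known from bounded extremal problems in Hardy spaces, cf. [2], [3], which are the closest quantitative results known to us. Our exponential weights go back to Carleman [4]. The new step is an iteration. We design couplings that turn the size of one input into a much faster oscillation for the next, together with test functions showing that no choice of inputs avoids this.

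*Organization.* Section 2 contains the function theory. Section 3 treats discrete-time systems, with each theorem stated after the construction that proves it. Section 4 treats continuous time, and Section 5 discusses variants and limitations.

*Notations.* We put $\exp_0(x)=x$ and $\exp_{k+1}=\exp\circ\exp_k$, with inverse $\log_k$. The space $\mathbb C^n$ carries the maximum norm, and $\|\cdot\|_K$ is the supremum norm on $K$. Further, $\|g\|_{C^r}=\max_{l\le r}\|g^{(l)}\|_\infty$, and $\|g\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant. For a polynomial $p$, let $|p|_1$ be the sum of the moduli of its coefficients. The positive constants $c,C$ may change from line to line and never depend on $\varepsilon$.

## 2 Tools from approximation theory

### 2.1 Theorems of Bernstein–Walsh and Jackson type

**Theorem 1 (Bernstein, Walsh).**

(a) *Let $K\subset K'\subset\mathbb C$ be compact, with $K$ connected and not a point. Every polynomial $p$ satisfies*
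$$\|p\|_{K'}\le(4\operatorname{diam}K'/\operatorname{diam}K)^{\deg p}\,\|p\|_K .$$

(b) *Let $K$ be compact with connected complement, and let $\Omega\supset K$ be open. There are $C,c>0$ such that for every bounded holomorphic $F$ on $\Omega$ and every $n$, some polynomial $p$ of degree at most $n$ satisfies $\|F-p\|_K\le Ce^{-cn}\|F\|_\Omega$.*

Part (a) is Bernstein's lemma, combined with $\operatorname{cap}K\ge\frac14\operatorname{diam}K$ and the bound $\log(\operatorname{diam}K'/\operatorname{cap}K)$ for the Green function on $K'$. For both parts see [12, Sections 5.3, 5.5, 6.3].

The next result is used only for upper bounds. See [10], and [1] for less regular arcs.

**Theorem 2 (Newman).** *Let $\lambda\in C^\infty(\mathbf P)$ be injective with nowhere vanishing derivative. There is $C$ such that for every Lipschitz function $g$ and every $T\ge1$, some polynomial $p$ of degree less than $T$ satisfies $\|g-p\circ\lambda\|_\infty\le C\|g\|_{\rm Lip}/T$.*

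**Lemma 1.** *Let $K\subsetneq\partial\mathbb D$ be compact and $r\ge1$. For $g\in C^r(\partial\mathbb D)$ and $T\ge1$ there is a polynomial $p$ of degree less than $T$ with $\|g-p\|_K\le C\|g\|_{C^r}T^{-r}$. For Lipschitz $g$ the bound is $C\|g\|_{\rm Lip}/T$.*

*Proof.* Let $g$ have norm one. Jackson's theorem gives a Laurent polynomial of degree $n$ within $Cn^{-r}$ of $g$ on $\partial\mathbb D$, where $r=1$ in the Lipschitz case. It is bounded by $C2^n$ on $\frac12<|z|<2$. By Theorem 1(b), it is within $C2^{-n}$ of a polynomial of degree at most $Cn$ on $K$. ∎

### 2.2 Wave packets on lenses

A *lens* is a bounded Jordan domain $D$ whose boundary consists of two circular arcs $L_1,L_2$, one of which may be a segment. We denote their common endpoints by $\zeta_\pm$. We require $|\zeta_+-\zeta_-|=2\ell\le2$ and an interior angle $\beta\in(0,\pi]$. For a suitable labelling of the corners and a real constant $c_0$, the function

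$$
H(z)=\frac1{i\beta}\log\frac{z-\zeta_-}{\zeta_+-z}+c_0
$$

maps $D$ conformally onto the strip $S=\{0<\operatorname{Re}s<1\}$, with $\operatorname{Re}H=0$ on $L_1$ and $\operatorname{Re}H=1$ on $L_2$. We write $y=\operatorname{Im}H$ and set

$$
(L_j,H_j):=(L_1,H)\ \text{ for odd }j,\qquad (L_j,H_j):=(L_2,1-H)\ \text{ for even }j .
$$

So $\operatorname{Re}H_j$ equals $0$ on $L_j$ and $1$ on the opposite side. Define

$$
\Psi:=e^{H(H-1)}=e^{H_j(H_j-1)},\qquad W_{j,N}:=\Psi e^{NH_j},
$$

with value zero at the corners. Then $|\Psi|\le e^{-y^2}$ on $\overline D$, and $|W_{j,N}|\le1$ on $L_j$.

**Lemma 2.** *Let $\lambda\in C^\infty(\mathbf P)$ map a subinterval $I$ bijectively onto $L_j$, and let $N\ge1$. The function equal to $W_{j,N}\circ\lambda$ on $I$ and to zero elsewhere is in $C^\infty(\mathbf P)$. Its $C^r$-norm is at most $C(N/(\beta\ell))^r$, where $C$ depends only on $r$ and $\|\lambda\|_{C^r}$.*

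*Proof.* The distances from $z\in L_j$ to the two corners have ratio $e^{\beta|y|}$, and the larger is at least $\ell$. Hence both are at least $\ell e^{-\pi|y|}$, and
$$|H^{(k)}(z)|\le C_k(\beta\ell)^{-k}e^{k\pi|y|},\qquad k\ge1 .$$
The $k$th derivative of $e^{s(s-1)+Ns}$ at $s=\pm iy$ is bounded by $C_kN^k(1+|y|)^ke^{-y^2}$. The chain rule gives
$$|W_{j,N}^{(k)}|\le C_k(N/(\beta\ell))^ke^{-y^2/2}\quad\text{on }L_j .$$
This proves the bound, and shows that all derivatives tend to zero at the corners. ∎

### 2.3 Iterated amplification

Fix $m\ge1$ and $0<\gamma\le\frac14$. Consider numbers $N_1,\dots,N_m\ge1$ with

$$
N_1+\dots+N_{j-1}\le\gamma N_j,\qquad j=2,\dots,m, \tag{2}
$$

and define the *couplings*

$$
d_j:=a_jW_{j,N_j},\qquad a_j:=e^{-(1-2\gamma)N_{j-1}},\qquad j=2,\dots,m. \tag{3}
$$

We call an entire function $G$ *admissible* if $|G|\le1$ on $\overline S$. For such $G$ and continuous $F$ on $L_1$, put

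$$
J_G(F):=\int_{\mathbb R}F\big(H^{-1}(iy)\big)\,G(iy)\,e^{-my^2-i(N_1+m)y}\,dy .
$$

All our lower bounds rest on the following lemma.

**Lemma 3.** *There is $N_0=N_0(m,\gamma)$ such that the following holds on every lens whenever $N_1\ge N_0$ and (2) is satisfied. Let $F_1,\dots,F_m$ be entire functions with*

$$
|F_j+d_jF_{j-1}|\le1\quad\text{on }L_j,\qquad j=2,\dots,m, \tag{4}
$$

*and let $|J_G(F_1)|\ge N_1^{-3}$ for some admissible $G$.*

(a) *Then $\|F_m\|_{\overline D}\ge e^{N_m/4}$.*

(b) *Suppose also that $\|F_1\|_{L_1}\le N_1$, and that $\|F_j\|_{\overline D}\le\Lambda^T\|F_j\|_{L_j}$ for all $j$, where $\Lambda\ge2$ and $T\ge1$. Then $T\ge N_m/(16m\log\Lambda)$.*

By Theorem 1(a), polynomials of degree at most $T$ satisfy the last hypothesis with $\Lambda=2\operatorname{diam}D/\ell$.

*Proof.* **Step 1: Test functions.** For $j=1,\dots,m$ let

$$
g_j:=\frac{(G\circ H)\,\Psi^{m+1-j}}{a_2\cdots a_j}\,\exp\Big(-\sum_{l=1}^jN_lH_l\Big),
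$$

where an empty product equals one. Then $d_jg_j=g_{j-1}$.

As a function of $s=H(z)$, the product $F_jg_j$ is holomorphic in $S$, continuous on $\overline S$, and $O(e^{-y^2})$. By Cauchy's theorem,
$$J_j:=\int_{-\infty}^{\infty}F_jg_j\,dy$$
has the same value along both sides of the lens. Moreover $J_1=J_G(F_1)$. Evaluating $J_j$ and $J_{j-1}$ along $L_j$ gives

$$
J_j+J_{j-1}=\int_{L_j}(F_j+d_jF_{j-1})\,g_j\,dy,\qquad j=2,\dots,m. \tag{5}
$$

**Step 2: Size of the test functions.** For $j\ge2$, condition (2) gives
$$(a_2\cdots a_j)^{-1}\le e^{(1-2\gamma)(1+\gamma)N_{j-1}}\le e^{(1-\gamma)N_{j-1}} .$$
On $L_j$ we have $\operatorname{Re}H_{j-1}=1$, and all $\operatorname{Re}H_l$ are nonnegative. Hence $|g_j|\le e^{-\gamma N_1-y^2}$ on $L_j$.

Also $(a_2\cdots a_m)^{-1}\le e^{\gamma N_m}$, and $\operatorname{Re}H_m=1$ on $L_{m+1}$. Hence $|g_m|\le e^{-N_m/2-y^2}$ on $L_{m+1}$.

**Step 3: Conclusion.** By (4), (5) and $\int e^{-y^2}dy<2$,

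$$
N_1^{-3}\le|J_1|\le\sum_{j=2}^m|J_j+J_{j-1}|+|J_m|\le2me^{-\gamma N_1}+2e^{-N_m/2}\|F_m\|_{\overline D}.
$$

Since $N_m\ge N_1$, this yields (a) for large $N_1$.

For (b), put $M_0=N_1$ and $M_j=\|F_j\|_{\overline D}$. Since $|d_j|\le1$ on $L_j$, we have $1+M_j\le2\Lambda^T(1+M_{j-1})$. Thus
$$e^{N_m/4}\le(2\Lambda^T)^m(1+N_1)\le\Lambda^{2mT}e^{N_m/8}. \qquad ∎$$

**Lemma 4.** *Let $m\ge2$, $\rho\ge1$, $0<c\le1$ and $L=\log(2\rho/c)$. If $N_j=\exp(N_{j-1}/\rho)$ for $j=2,\dots,m$ and $N_1\ge2\rho L$, then $cN_m\ge\exp_{m-1}(N_1/\rho-L)$.*

*Proof.* The numbers $t_j=N_j/\rho-L$ satisfy $t_1\ge L$ and $t_j=(2/c)e^{t_{j-1}}-L$. By induction, $t_j\ge e^{t_{j-1}}\ge L$. Finally, $cN_m=2\rho e^{t_{m-1}}$. ∎

### 2.4 Approximation on a circular arc with least growth

For $0<\alpha<\pi$, regard $\mathbb D$ as the lens with $L_1=\{e^{i\theta}:|\theta|\le\alpha\}$ and $\beta=\pi$. Put

$$\kappa:=\pi\tan(\alpha/2).$$

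Then $H(1)=0$, and differentiating $H(e^{i\theta})=iy$ gives

$$
\frac{d\theta}{dy}=-\pi\,\frac{\cos\theta-\cos\alpha}{\sin\alpha}\in[-\kappa,0),\qquad \frac{d\theta}{dy}\Big|_{y=0}=-\kappa . \tag{6}
$$

**Lemma 5.** *Let $g\colon[-\alpha,\alpha]\to\mathbb C$ have Lipschitz constant at most one, and let $\eta>0$. For all small $\varepsilon$ there is a polynomial $p$ of degree at most $\varepsilon^{-3}$ with*
$$|p(e^{i\theta})-g(\theta)|<\varepsilon\quad(|\theta|\le\alpha),\qquad \|p\|_{\partial\mathbb D}\le e^{(\kappa+\eta)/\varepsilon}.$$

*Proof.* Choose $\alpha'\in(\alpha,\pi)$ with $\kappa':=\pi\tan(\alpha'/2)<\kappa+\eta/3$. Extend $g$ by constants to $[-\alpha',\alpha']$, and use the lens belonging to $\alpha'$. By (6), $v(y):=g(\theta(y))$ is bounded and $\kappa'$-Lipschitz on $\mathbb R$.

We remove the high positive frequencies of $v$ by the classical multiplier argument behind the Bohr–Favard inequalities. Put $N=(\kappa+2\eta/3)/\varepsilon$ and

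$$
\mu(y):=-ie^{iNy}\int_0^\infty e^{-Nt}\frac{t}{\pi(t^2+y^2)}\,dt .
$$

Then $\|\mu\|_{L^1}=1/N$. The Fourier transform is $\hat\mu(\xi)=-i/(N+|\xi-N|)$, which equals $1/(i\xi)$ for $\xi\ge N$. The function $V:=v-\mu*v'$ satisfies $|V-v|\le\kappa'/N\le(1-c)\varepsilon$.

If $\chi$ is a Schwartz function with spectrum in $(N,\infty)$, then $V*\chi=v*(\chi-\mu*\chi')=0$. So $e^{-iNy}V(y)$ has spectrum in $(-\infty,0]$. It is therefore the boundary function $\Phi(iy)$ of a bounded holomorphic function $\Phi$ on $\operatorname{Re}s>0$ with the same supremum norm. Consequently $F:=e^{NH}(\Phi\circ H)$ is holomorphic and bounded by $Ce^N$ in $\mathbb D$. Its boundary values are within $(1-c)\varepsilon$ of $g$ for $|\theta|<\alpha'$.

Let $n=\lfloor\varepsilon^{-3}\rfloor$, and convolve $F$ on the circle with the kernel $\cos^{2n}(t/2)$, normalized to have integral one. The result is a polynomial $p$ of degree at most $n$, bounded by $Ce^N$. The kernel has first absolute moment $O(n^{-1/2})$, and mass $O(e^{-cn})$ in $|t|\ge\alpha'-\alpha$. So on $[-\alpha,\alpha]$ the error is at most
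$$(1-c)\varepsilon+C\varepsilon^{3/2}+Ce^{N-cn}<\varepsilon . \qquad ∎$$

The constant $\kappa$ will be attained by the function

$$
g_*(\theta):=\int_0^\theta e^{i/t}\,dt ,
$$

whose Lipschitz constant is one.

**Lemma 6.** *Let $m\ge1$, $0<\gamma\le\frac14$ and $N_1=(1-\gamma)(1-2\gamma)\kappa/\varepsilon$. For all small $\varepsilon$ there is an admissible $G$ such that $|J_G(F)|\ge N_1^{-3}$ for every continuous $F$ with $|F(e^{i\theta})-g_*(\theta)|\le\varepsilon$ on $[-\alpha,\alpha]$.*

*Proof.* Put $\omega=(1-\gamma)/\varepsilon$, $\theta_0=\omega^{-1/2}$ and $y_0=y(\theta_0)$. Let

$$
G(s):=\Big(\int_0^1e^{-\gamma\kappa\omega(s-iy_0)t}\,dt\Big)^4,\qquad Q(\xi):=\Big(\frac{\sin(\gamma\xi/2)}{\gamma\xi/2}\Big)^4 .
$$

Then $G$ is admissible. Under the substitution $y=y_0+\xi/(\kappa\omega)$ we have $G(iy)=e^{-2i\gamma\xi}Q(\xi)$. Therefore

$$
\kappa\omega^2e^{iN_1y_0}J_G(F)=\int_{\mathbb R}\omega F(e^{i\theta})\,e^{-i\xi}Q(\xi)\,e^{-my^2-imy}\,d\xi . \tag{7}
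$$

The last factor is bounded by one and tends to one pointwise as $\varepsilon\to0$. We split
$$F=g_*(\theta_0)+(F-g_*)+(g_*-g_*(\theta_0)).$$

The constant contributes $O(\omega^2e^{-N_1})$ to (7), as one sees by moving the line of integration to $\operatorname{Re}s=1$. The second term contributes at most $(1-\gamma)\int Q$ in modulus. For the third,

$$
\omega e^{-i/\theta_0}\big(g_*(\theta)-g_*(\theta_0)\big)=\int_0^{\omega(\theta-\theta_0)}e^{-iv/(1+v\theta_0)}\,dv .
$$

By (6), the upper limit is bounded in modulus by $|\xi|$ and tends to $-\xi$. So the integral is bounded by $|\xi|$ and tends to $i(e^{i\xi}-1)$. The spectrum of $Q$ lies in $[-2\gamma,2\gamma]$, whence $\int e^{-i\xi}Q\,d\xi=0$. By dominated convergence, the modulus of the third contribution tends to $\int Q$.

Altogether $\kappa\omega^2|J_G(F)|\ge\gamma\int Q-o(1)$, uniformly in $F$. Thus $|J_G(F)|\ge c\varepsilon^2\ge N_1^{-3}$ for small $\varepsilon$. ∎

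## 3 Discrete-time multi-input systems

*Starting point: Triangular pairs.* We call $(A,B)$ *triangular* if $A=(A_{ij})$ and $B=(b_{ij})$ are block lower triangular, with $1\le i,j\le m$, square blocks $A_{ii}$ and column vectors $b_{ij}$. Reversing the order of the blocks gives the upper triangular convention of [13]. We impose the following on each diagonal pair.

- **(N1)** The pair $(A_{ii}(\theta),b_{ii}(\theta))$ is reachable for each $\theta$.
- **(N2)** The matrices $A_{ii}(\theta)$ and $A_{ii}(\theta')$ have no common eigenvalue if $\theta\ne\theta'$.
- **(J)** There is $C$ such that for every Lipschitz $g$ and every $T\ge1$, some polynomial $p$ of degree less than $T$ satisfies $\|p(A_{ii})b_{ii}-g\|_\infty\le C\|g\|_{\rm Lip}/T$.

The first two are the necessary conditions for uniform ensemble reachability from [5]. By Theorem 2, all three hold for the scalar pair $(\lambda,1)$ if $\lambda$ is smooth and injective with nowhere vanishing derivative.

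In our examples $A=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, so that (1) reads

$$
\varphi_j(T,u)(\theta)=\sum_{l\le j}b_{jl}(\theta)\,p_l(\lambda_j(\theta)). \tag{8}
$$

### 3.1 The block-by-block construction

Let $(A,B)$ be a Lipschitz triangular pair satisfying (N1), (N2) and (J). Let $f$ be Lipschitz and $0<\varepsilon<1$.

*Step 1. Size of the inputs.* Let $\deg p<T$ and $\|p(A_{ii})b_{ii}\|_\infty\le M$. Since $p(A_{ii})$ commutes with $A_{ii}$, its product with the Kalman matrix is bounded by $CM$. By (N1) and compactness, so is $p(A_{ii})$ itself. Hence $|p|\le CM$ on all eigenvalues.

On an interval, an eigenvalue can be selected continuously [7, Section II.5.2]. By (N2) it traces an arc. Theorem 1(a) and Cauchy's estimates give

$$
|p|_1\le e^{CT}M. \tag{9}
$$

*Step 2. Passing to the next block.* Suppose that $p_1,\dots,p_i$ steer the first $i$ blocks to within $\varepsilon$ of their targets, and that for some $T_i\ge1/\varepsilon$

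$$
\deg p_j<T_i,\qquad |p_j|_1\le e^{CT_i}\qquad(j\le i). \tag{10}
$$

Later inputs do not affect these blocks. The remaining target for block $i+1$ is
$$g=f_{i+1}-\sum_{j\le i}\big(p_j(A)b_j\big)_{i+1}.$$
Since the Lipschitz norm is submultiplicative, $\|g\|_{\rm Lip}\le e^{CT_i}$. Put $T_{i+1}=\lceil e^{C'T_i}\rceil$ with $C'$ large. Then (J) provides $p_{i+1}$ of degree less than $T_{i+1}$ with error less than $\varepsilon$. By (9), condition (10) holds for $i+1$.

*Step 3. Counting the steps.* We have $T_{i+1}\le e^{CT_i}$ for some $C\ge1$, and hence $2CT_{i+1}\le\exp(2CT_i)$. So whenever the hypotheses of Step 2 hold for some $i$,

$$
\mathcal T(f,\varepsilon)\le\exp_{m-i}(CT_i). \tag{11}
$$

By (J) and (9), they hold for $i=1$ with $T_1=\lceil C/\varepsilon\rceil$. We have proved the following.

**Theorem 3.** *Let $(A,B)$ be a Lipschitz triangular pair whose $m$ diagonal pairs satisfy (N1), (N2) and (J), and let $f$ be Lipschitz. Then*
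$$\mathcal T(f,\varepsilon)\le\exp_{m-1}(C/\varepsilon),\qquad 0<\varepsilon<1 .$$
*The constant depends only on the diagonal pairs and on bounds for the Lipschitz norms of $A$, $B$ and $f$.*

If $1/T$ in (J) is replaced by $T^{-\sigma}$ with $0<\sigma<1$, only the first stage changes, and the bound becomes $\exp_{m-1}(C\varepsilon^{-1/\sigma})$. The Bernstein polynomials used in [13] correspond to any $\sigma<\frac12$.

### 3.2 A smooth system that needs the whole tower

Let $m\ge2$ and $\mathbf P=[0,1]$. We use infinitely many lenses, each responsible for one range of accuracies. They are indexed by $k\ge k_0$, with $k_0$ large, and constants do not depend on $k$. We shall use repeatedly that a sum of smooth functions with disjoint supports is in $C^r$ if their $C^r$-norms tend to zero.

*Step 1. The eigenvalues.* Put
$$\ell_k=2^{-k-3},\qquad I_k=[2^{-k}-\ell_k,\,2^{-k}+\ell_k],\qquad \beta_k=e^{-k^2}.$$
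Over $[-1,1]$, the graph of

$$
h_\beta(x)=\frac{(1-x^2)\sin\beta}{\sqrt{1-x^2\sin^2\beta}+\cos\beta}
$$

is a circular arc meeting the real axis at angle $\beta$. As $\beta\to0$, its $C^r$-norm on $[-2,2]$ is $O(\beta)$. Fix a smooth $\chi$ supported in $[-2,2]$ and equal to one on $[-1,1]$, and set

$$
h(\theta):=\sum_{k\ge k_0}\ell_k\,(\chi h_{\beta_k})\Big(\frac{\theta-2^{-k}}{\ell_k}\Big).
$$

The terms have disjoint supports and $C^r$-norms $O(\beta_k\ell_k^{1-r})$, so $h\in C^\infty$. Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$, where

$$
\lambda_j(\theta)=\theta\ \text{ for odd }j,\qquad \lambda_j(\theta)=\theta+ih(\theta)\ \text{ for even }j .
$$

For each $k$, the arcs $L_j=\lambda_j(I_k)$ bound a lens $D_k$ of angle $\beta_k$ and diameter $2\ell_k$.

*Step 2. The input matrix.* On $D_k$ take $\gamma=\frac14$ and

$$
N_{1,k}=e^{k^3},\qquad N_{j,k}=\exp(N_{j-1,k}/k).
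$$

For large $k$ we have $N_{j,k}\ge8N_{j-1,k}$, so (2) holds. Let $d_{j,k}$ be the couplings (3). Put $w_j=d_{j,k}\circ\lambda_j$ on each $I_k$, and $w_j=0$ elsewhere. By Lemma 2, the $k$th piece has $C^r$-norm at most

$$
C_r(\beta_k\ell_k)^{-r}\exp\Big(-\Big(\frac12-\frac rk\Big)N_{j-1,k}\Big).
$$

For each $r$ this tends to zero, so $w_j\in C^\infty$. Let $B$ have ones on the diagonal, entries $b_{j,j-1}=w_j$, and zeros elsewhere. As $k_0\to\infty$, the pair $(A,B)$ tends to $(\theta I,I)$ in every $C^r$-norm.

*Step 3. The target.* Let $\delta_k=\beta_k\ell_k/(kN_{1,k})$. Define $f=(f_1,0,\dots,0)^\top$ by

$$
f_1=\delta_kW_{1,N_{1,k}+m+1}=\delta_k\,e^{-y^2+i(N_{1,k}+m)y}\quad\text{on }I_k,
$$

and $f_1=0$ elsewhere. By Lemma 2 the $k$th piece has $C^1$-norm $O(1/k)$. Hence $f\in C^1$.

*Step 4. The lower bound.* Let $\varepsilon$ be small, and choose $k$ with $\delta_{k+1}<2\varepsilon\le\delta_k$. Then $\log(1/\varepsilon)=k^3+O(k^2)$. Suppose that $F_1,\dots,F_m$ are entire functions with

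$$
|F_1\circ\lambda_1-f_1|<\varepsilon,\qquad |F_j\circ\lambda_j+w_j\,(F_{j-1}\circ\lambda_j)|<\varepsilon\quad(j\ge2) \tag{12}
$$

on $\mathbf P$. Then (4) holds on $D_k$. With $G=1$ we get

$$
|J_G(F_1)|\ge\delta_k\sqrt{\frac\pi{m+1}}-\frac{\delta_k}2\sqrt{\frac\pi m}\ge\frac{\delta_k}{3\sqrt m}\ge N_{1,k}^{-3}.
$$

Also $\|F_1\|_{L_1}\le N_{1,k}$. So Lemma 3 applies on $D_k$.

By (8), an input with $\|\varphi(T,u)-f\|_\infty<\varepsilon$ gives (12) with $F_j=p_j$. Lemma 3(b), with $\Lambda=4$, yields $T\ge cN_{m,k}$. For each fixed $c\in(0,1]$ and all large $k$, Lemma 4 with $\rho=k$ gives

$$
cN_{m,k}\ge\exp_{m-1}\Big(\frac{e^{k^3}}{2k}\Big)=\exp_{m-1}\big(\varepsilon^{-1+o(1)}\big). \tag{13}
$$

Theorems 2 and 3 give the matching upper bound. This proves our main result.

**Theorem 4.** *Let $m\ge2$ and $\mathbf P=[0,1]$. Every $C^\infty$-neighborhood of the $m\times m$ pair $(\theta I,I)$ contains a uniformly ensemble reachable triangular pair $(A,B)$ with the following properties. Its diagonal pairs are scalar and satisfy (N1), (N2) and (J), and for some target $f\in C^1$,*

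$$
\mathcal T(f,\varepsilon)=\exp_{m-1}\big(\varepsilon^{-1+o(1)}\big)\qquad(\varepsilon\to0).
$$

### 3.3 Rotations: a threshold and the exact constant

Fix integers $m\ge2$ and $r\ge1$, and let $0<\alpha<\pi$. Put

$$
\mathbf P=[-\alpha,\alpha],\qquad A=\operatorname{diag}(\lambda_1,\dots,\lambda_m),\qquad \lambda_j(\theta)=(-1)^{j-1}e^{i\theta}.
$$

Let $\mathcal B_r$ be the complete metric space of lower triangular $C^r$ matrices with unit diagonal. We write $\mathcal T_B$ for the horizon of $(A,B)$, and put $f_*=(g_*,0,\dots,0)^\top$.

#### Case 1: $\alpha<\pi/2$

Given a Lipschitz target $f$, choose successively Lipschitz functions $F_1,\dots,F_m$ on $\partial\mathbb D$ with
$$F_j\circ\lambda_j=f_j-\sum_{l<j}b_{jl}\,(F_l\circ\lambda_j)\quad\text{on }\mathbf P .$$
The set $K=\lambda_1(\mathbf P)\cup\lambda_2(\mathbf P)$ is not the whole circle. By Lemma 1, each $F_j$ is within $C/T$ of a polynomial of degree less than $T$ on $K$. So (8) gives $\mathcal T_B(f,\varepsilon)=O(1/\varepsilon)$.

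Conversely, apply Lemmas 6 and 3(b) with $m=1$ to the first component alone. This gives $\mathcal T_B(f_*,\varepsilon)\ge c/\varepsilon$.

#### Case 2: $\alpha\ge\pi/2$

*Step 1. The upper bound.* Let $f$ be Lipschitz, with $f_1$ having Lipschitz constant at most one. Fix $\eta>0$ and take $p_1$ from Lemma 5. Bernstein's inequality gives
$$\|b_{21}\,(p_1\circ\lambda_2)\|_{C^r}\le C\varepsilon^{-3r}e^{(\kappa+\eta)/\varepsilon}.$$
Put $T_2=\lceil e^{(\kappa+2\eta)/(r\varepsilon)}\rceil$. Regard this function and $f_2$ as functions on the arc $\lambda_2(\mathbf P)$, extend them to the circle with comparable norms, and apply Lemma 1 to each. We obtain $p_2$ of degree less than $T_2$ for which the error in the second component is at most

$$
C/T_2+C\varepsilon^{-3r}e^{(\kappa+\eta)/\varepsilon}T_2^{-r}<\varepsilon
$$

for small $\varepsilon$. Since $\|p_2\circ\lambda_2\|_\infty\le CT_2^r$, estimate (9) shows that (10) holds for $i=2$. By (11),

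$$
\mathcal T_B(f,\varepsilon)\le\exp_{m-2}(CT_2)\le\exp_{m-1}\Big(\frac{\kappa+3\eta}{r\varepsilon}\Big)
$$

for small $\varepsilon$, uniformly for $B$ in bounded subsets of $\mathcal B_r$.

*Step 2. A perturbation of a given input matrix.* Let the entries of $B^0\in\mathcal B_r$ be polynomials in $e^{i\theta}$. Such matrices are dense in $\mathcal B_r$. Indeed, the $r$th derivative with respect to $z=e^{i\theta}$ can be approximated uniformly on the arc by polynomials, which one then integrates $r$ times. Write $b^0_{jl}=V_{jl}\circ\lambda_j$, where $V$ is a lower triangular polynomial matrix with unit diagonal.

Use the lens $\mathbb D$ of Section 2.4. Since $\alpha\ge\pi/2$, each $\lambda_j$ maps a subinterval of $\mathbf P$ onto $L_j$. Fix $0<\gamma\le\frac14$ and put

$$
N_1=\frac{(1-\gamma)(1-2\gamma)\kappa}{\varepsilon},\qquad \rho=\frac r{1-3\gamma},\qquad N_j=\exp(N_{j-1}/\rho).
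$$

Then (2) holds for small $\varepsilon$. Let $w_j=d_j\circ\lambda_j$ on $\lambda_j^{-1}(L_j)$, and $w_j=0$ elsewhere. By Lemma 2,
$$\|w_j\|_{C^r}\le Ca_jN_j^r=Ce^{-\gamma N_{j-1}} .$$
Define $B^\varepsilon\in\mathcal B_r$ by keeping the first row of $B^0$ and setting

$$
b^\varepsilon_{jl}=V_{jl}\circ\lambda_j+w_j\,(V_{j-1,l}\circ\lambda_j),\qquad j\ge2 .
$$

Then $B^\varepsilon\to B^0$ in $C^r$ as $\varepsilon\to0$.

*Step 3. The lower bound.* Suppose that $\|\varphi(T,u)-f_*\|_\infty\le\varepsilon$ for the pair $(A,B^\varepsilon)$. The polynomials $F_j=\sum_lV_{jl}p_l$ have degree less than $T+\deg V$. By (8),
$$\varphi_1=F_1\circ\lambda_1,\qquad \varphi_j=F_j\circ\lambda_j+w_j\,(F_{j-1}\circ\lambda_j)\quad(j\ge2).$$
So Lemmas 6 and 3(b) give $T\ge cN_m$ for small $\varepsilon$. By Lemma 4,

$$
T\ge\exp_{m-1}\Big(\frac{(1-\gamma)(1-2\gamma)(1-3\gamma)\kappa}{r\varepsilon}-C\Big). \tag{14}
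$$

Here $\gamma$ is arbitrarily small, and we may take $B^0=I$.

*Step 4. Generic input matrices.* For $\nu\ge2$, let $\mathcal O_\nu$ be the set of $B\in\mathcal B_r$ for which there is $\varepsilon<1/\nu$ with

$$
\min_u\|\varphi(T,u)-f_*\|_\infty>\varepsilon,\qquad T=\Big\lfloor\exp_{m-1}\Big(\frac{(1-1/\nu)\kappa}{r\varepsilon}\Big)\Big\rfloor .
$$

For fixed $T$, the linear map $u\mapsto\varphi(T,u)$ is injective by (8), has a finite-dimensional domain, and depends continuously on $B$. So the minimum is continuous in $B$, and $\mathcal O_\nu$ is open. By Steps 2 and 3 it is dense. By Baire's theorem [11], $\bigcap_\nu\mathcal O_\nu$ is a dense $G_\delta$ set. Together the two cases give the following.

**Theorem 5.** *Let $m\ge2$ and $r\ge1$ be integers, and let $0<\alpha<\pi$. Let $A$, $\mathcal B_r$ and $f_*$ be as above, and put $\kappa=\pi\tan(\alpha/2)$. As $\varepsilon\to0$, the following hold.*

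(a) *Let $\alpha<\pi/2$ and $B\in\mathcal B_r$. Then $\mathcal T_B(f,\varepsilon)=O(1/\varepsilon)$ for every Lipschitz $f$, and this order is attained by $f_*$.*

(b) *Let $\alpha\ge\pi/2$ and $R>0$. For every Lipschitz $f$ whose first component has Lipschitz constant at most one,*
$$
\sup_{B\in\mathcal B_r,\ \|B-I\|_{C^r}\le R}\mathcal T_B(f,\varepsilon)\le\exp_{m-1}\Big(\frac{\kappa+o(1)}{r\varepsilon}\Big),
$$
*with equality for $f=f_*$.*

(c) *Let $\alpha\ge\pi/2$. For all $B$ in a dense $G_\delta$ subset of $\mathcal B_r$,*
$$
\limsup_{\varepsilon\to0}\ \varepsilon\,\log_{m-1}\mathcal T_B(f_*,\varepsilon)=\frac\kappa r .
$$

## 4 Continuous-time multi-input systems

In continuous time the final time $T>0$ can be prescribed, so we measure the size of the input. We also count the pieces of piecewise constant inputs, which are the inputs used in [13, Section 4]. Take $A$, $B$ and $f$ from Section 3.2, and consider the exponentially stable family

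$$
\tfrac{\partial}{\partial t}x(t,\theta)=(A(\theta)-2I)\,x(t,\theta)+B(\theta)u(t),\qquad x(0,\theta)=0. \tag{15}
$$

Its state at time $T$ is given by (8), with $p_l$ replaced by the entire function

$$
U_l(z)=\int_0^Te^{(T-t)(z-2)}u_l(t)\,dt .
$$

*Step 1. A lower bound for the cost.* If $\|\varphi(T,u)-f\|_\infty<\varepsilon$, then (12) holds with $F_j=U_j$. The lens $D_k$ lies in the unit disc, where $|U_m|\le\|u_m\|_{L^1}$. By Lemma 3(a) and (13),

$$
\|u\|_{L^1}\ge e^{N_{m,k}/4}\ge\exp_m\big(\varepsilon^{-1+o(1)}\big),
$$

independently of $T$.

*Step 2. Piecewise constant inputs.* Suppose that $u$ is constant on each of $K$ consecutive intervals of equal length $\tau\le1$ ending at $T$, and vanishes before them. Then

$$
U_l(z)=E\big(\tau(z-2)\big)\,q_l\big(e^{\tau(z-2)}\big),\qquad E(w):=\int_0^1e^{tw}\,dt ,
$$

where $\deg q_l<K$ and $\|u_l\|_{L^1}=|q_l|_1$. Every such polynomial $q_l$ arises in this way.

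For $|z|\le1$ and $0\le t\le1$, the number $e^{t(z-2)}$ has modulus at most one and real part at least $e^{-3}\cos1$. So on the unit disc $c\le|E(\tau(z-2))|\le1$, and the map $z\mapsto e^{\tau(z-2)}$ multiplies distances by factors between $c\tau$ and $\tau$.

Theorem 1(a), applied to the images of $L_j$ and $\overline{D_k}$, now gives $\|U_j\|_{\overline{D_k}}\le\Lambda^K\|U_j\|_{L_j}$ with an absolute constant $\Lambda$. By Lemma 3(b) and (13), accuracy $\varepsilon$ requires $K\ge\exp_{m-1}(\varepsilon^{-1+o(1)})$.

*Step 3. Inputs attaining both bounds.* Section 3.1 provides an integer $K$ with $1/\varepsilon\le K\le\exp_{m-1}(C/\varepsilon)$, and polynomials $p_l$ for which (8) is within $\varepsilon/2$ of $f$. They satisfy $\deg p_l<K$ and $|p_l|_1\le e^{CK}$. Choose

$$
q_l(w)=p_l\Big(2+\frac{w-1}\tau\Big).
$$

On the eigenvalue arcs, $U_l(z)=(1+O(\tau))\,p_l(z+O(\tau))$. Hence $|U_l-p_l|\le\tau e^{CK}$ there.

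Let $\tau=e^{-C'K}$ with $C'$ large. Then $K\tau\le T$, and the total error is less than $\varepsilon$. Finally,
$$\|u_l\|_{L^1}=|q_l|_1\le(2+2/\tau)^K|p_l|_1\le e^{CK^2}\le\exp_m(C/\varepsilon).$$
This yields the following.

**Theorem 6.** *Let $m\ge2$ and $T>0$, and consider (15) with $A$, $B$ and $f$ from Section 3.2. As $\varepsilon\to0$,*

$$
\inf\{\|u\|_{L^1}:\ \|\varphi(T,u)-f\|_\infty<\varepsilon\}=\exp_m\big(\varepsilon^{-1+o(1)}\big).
$$

*Among the piecewise constant inputs of Step 2, the least number of pieces giving accuracy $\varepsilon$ is $\exp_{m-1}(\varepsilon^{-1+o(1)})$. Both statements remain true if $T$ may be chosen freely.*

## 5 Comments

*Hermite canonical form.* In Theorem 4 the matrix $B(\theta)$ is invertible, so each single member of the family can be steered exactly in one step. The change of coordinates $x\mapsto B^{-1}x$ gives the smooth pair $(B^{-1}AB,I)$. After reversing the order of states and inputs, this pair is in Hermite canonical form, with all indices equal to one. Errors change only by bounded factors, so the asymptotics in Theorems 4 and 6 also hold in this form.

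*Constant targets.* At the price of one more input, the target can be made constant. Prepend to the system of Theorem 4 a scalar block $(\theta,1)$ with a new input $u_0$, and add $-f_1(\theta)u_0$ to the former first equation. The new input matrix is $C^1$.

Consider the target $(1,0,\dots,0)^\top$. Accuracy $\varepsilon$ means in particular that $|p_0-1|<\varepsilon$ and $|p_1-f_1p_0|<\varepsilon$ on $[0,1]$. Hence $|p_1-f_1|<C\varepsilon$. Conversely, $p_0=1$ recovers the original problem. So steering all members of this family with $m+1$ inputs to the same point takes $\exp_{m-1}(\varepsilon^{-1+o(1)})$ steps.

*Two situations without a tower.* Let $A$ be diagonal, let $B$ be Lipschitz and triangular with unit diagonal, and let $f$ be Lipschitz. If the $\lambda_j$ are real and bi-Lipschitz, the argument of Case 1, with Jackson's theorem on an interval, gives $\mathcal T=O(1/\varepsilon)$.

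The same order holds for the rotations, for every $\alpha<\pi$, if $B$ is real-analytic. Indeed, suppose that the earlier polynomials have degree $O(1/\varepsilon)$ and coefficients bounded by $e^{C/\varepsilon}$. The disturbance they cause in the next block is then holomorphic, and bounded by $e^{C/\varepsilon}$, on a fixed neighborhood of the eigenvalue arc. Theorem 1(b) removes it with degree $O(1/\varepsilon)$, and (9) continues the induction.

*Scope.* Our lower bounds concern triangular pairs whose eigenvalue arcs enclose a region, and they do not contradict the single-input results of [13]. For a fixed system, the exact constant of Theorem 5 is obtained only along a sequence of accuracies. Theorem 4 holds for all small $\varepsilon$, but determines the top of the tower only up to a factor $\varepsilon^{o(1)}$. We do not know whether a fixed $B\in\mathcal B_r$ can turn the upper limit in Theorem 5(c) into a limit.

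## References

[1] J. M. Anderson, A. Hinkkanen, F. D. Lesley, On theorems of Jackson and Bernstein type in the complex plane, *Constr. Approx.* 4 (1988).

[2] L. Baratchart, J. Grimm, J. Leblond, J. R. Partington, Asymptotic estimates for interpolation and constrained approximation in $H^2$ by diagonalization of Toeplitz operators, *Integral Equations Operator Theory* 45 (2003).

[3] L. Baratchart, J. Leblond, F. Seyfert, Constrained extremal problems in $H^2$ and Carleman's formulae, *Sb. Math.* 209 (2018).

[4] T. Carleman, *Les fonctions quasi analytiques*, Gauthier-Villars, 1926.

[5] G. Dirr, M. Schönlein, Uniform and $L^q$-ensemble reachability of parameter-dependent linear systems, *J. Differential Equations* 283 (2021); arXiv:1810.09117.

[6] U. Helmke, M. Schönlein, Uniform ensemble controllability for one-parameter families of time-invariant linear systems, *Systems Control Lett.* 71 (2014).

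[7] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[8] J.-S. Li, W. Zhang, L. Tie, On separating points for ensemble controllability, arXiv:1908.05323.

[9] W. Miao, G. Cheng, J.-S. Li, On uniform ensemble controllability of diagonalizable linear ensemble systems, arXiv:2112.14301.

[10] D. J. Newman, Jackson's theorem on complex arcs, *J. Approx. Theory* 10 (1974).

[11] J. C. Oxtoby, *Measure and Category*, 2nd ed., Springer, 1980.

[12] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[13] M. Schönlein, Polynomial methods to construct inputs for uniformly ensemble reachable linear systems, *Math. Control Signals Systems* 36 (2024); arXiv preprint, May 2021.

[14] M. Schönlein, U. Helmke, Controllability of ensembles of linear dynamical systems, *Math. Comput. Simulation* 125 (2016); arXiv:1504.06167.

[15] M. Schönlein, F. Wirth, Ensemble feedback methods for families of linear systems, arXiv:2606.22192 (2026).
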